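# ON THE EXACT ORDER OF LARGE DEVIATIONS IN SEQUENTIAL ALLOCATION PROBLEMS: A CUBE ROOT TERM IN THE EXPONENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $S_n$ be the sum of $n$ outcomes drawn by an adaptive rule $\pi$ from $r$ nondegenerate populations, with moment generating functions finite near zero and Cramér rate functions $I_k$. Let $z$ be a level to which each population can be exponentially tilted, by a parameter interior to the domain of its generating function. We determine $\inf_\pi P^\pi[S_n-nz\in B]$ up to constant factors, for all sufficiently long bounded intervals $B$, and for $B=[0,\infty)$ when $z$ exceeds all the means. The exponential rate is $J^*(z)=\max_k I_k(z)$. If the populations attaining this maximum require three or more distinct tilts, the infimum is $\exp(-nJ^*(z)-\kappa n^{1/3}+O(\log n))$. The constant $\kappa>0$ comes from a finite convex program, and we identify the remainder up to $O(1)$. We also find the order of the supremum over rules, when the optimal Chernoff parameter is interior.

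**1. INTRODUCTION.** Suppose that $r$ populations are available, and that population $k$ yields i.i.d. outcomes with distribution $F_k$. An adaptive allocation rule $\pi$ chooses the population for each sample, possibly at random, on the basis of earlier choices and outcomes. Write $S_n$ for the sum of the first $n$ outcomes and $\overline X_n=S_n/n$.

For moment generating functions finite near zero, Burnetas & Katehakis (1996, Theorem 2.3) gave functions $I$ and $J$ such that, for every rule, closed set $C$ and open set $O$,
$$\limsup_n\tfrac1n\log P^\pi[\overline X_n\in C]\le-\inf_C I,\qquad \liminf_n\tfrac1n\log P^\pi[\overline X_n\in O]\ge-\inf_O J .$$
Chen, Feng & Zhang (2022) showed that $I$ is the exact rate of the supremum over rules, for two populations with suitably ordered generating functions. The function $J$ can be lowered to $J^*=\max_kI_k$. That step alone is a routine change of measure in the manner of Lai & Robbins (1985).

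Finer estimates are known in special situations. For one population, Bahadur & Ranga Rao (1960) found the prefactor $n^{-1/2}$. Gurel-Gurevich, Peres & Zeitouni (2014) showed that controlling a martingale with bounded steps changes the power of $n$ in its local probabilities. Armstrong & Zeitouni (2016) determined that power, with bounds sharp up to constants. Peigné, Pham & Vo (2025) studied a lattice walk whose step law depends on the sign of its position, which amounts to one fixed rule, and found prefactors $1$, $n^{-1/2}$ and $n^{-3/2}$.

Under the conditions stated in the abstract, we replace both logarithmic bounds by bounds that hold for all rules and are attained, up to constants, by rules that may depend on $n$. The lower bound is governed by the number $m$ of distinct tilts among the populations attaining $J^*(z)$. The main contribution is the case $m\ge2$, where no single change of measure reduces the problem to a martingale. For $m\ge3$, adaptation lowers the probability by a stretched exponential factor, which to our knowledge has not been observed before.

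The case $m=1$ and the differentiable case of the upper bound extend the theorem of Armstrong & Zeitouni, and we use their method of perturbing a self-similar solution. Such solutions go back to Barenblatt & Sivashinskii (1969). Sine profiles in strips of width $n^{1/3}$ are familiar from work on small deviations and on branching with absorption (Mogul'skii (1974), Kesten (1978)).

**2. PROOF OF THE EXACT LARGE DEVIATIONS BOUNDS.** Assume that each $F_k$ is nondegenerate and that $c_k(\theta)=\log\int e^{\theta y}dF_k(y)$ is finite near $0$. Let the means be $\mu_1\le\dots\le\mu_r$, and put
$$\bar c=\max_kc_k,\quad I_k(z)=\sup_\theta(\theta z-c_k(\theta)),\quad I(z)=\sup_\theta(\theta z-\bar c(\theta)),\quad J^*=\max_kI_k .$$
Call $z$ *regular* if, for every $k$, the equation $c_k'(\theta)=z$ has a solution $\theta_k$ interior to $\{c_k<\infty\}$. The regular points form an open set, on which $I_k$ is smooth and $I_k'=\theta_k$. Burnetas & Katehakis define $J$ through these tilts. For $z\ge0$ it is $z\max_k\theta_k-\min_kc_k(\theta_k)$, and their Lemma 2.2 gives $J\ge J^*$.

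Fix $z$ and a Borel set $B$. Let $U_n(x)$ and $V_n(x)$ be the supremum and infimum over rules of $P^\pi[x+S_n-nz\in B]$. With $T_kf(x)=\int f(x+y-z)\,dF_k(y)$, backward induction gives
$$U_0=V_0=\mathbf 1_B,\qquad U_{n+1}=\max_kT_kU_n,\qquad V_{n+1}=\min_kT_kV_n. \tag{2.1}$$
Let $\xi_{k,\theta}$ be distributed as $Y-z$, where $Y$ has law $e^{\theta y-c_k(\theta)}dF_k(y)$. Then
$$T_k[e^{\theta\,\cdot}f](x)=e^{\theta x+c_k(\theta)-\theta z}\,Ef(x+\xi_{k,\theta}). \tag{2.2}$$
We write $\asymp$ when a ratio lies between two positive constants for all large $n$. Except in $P^\pi$ and $\inf_\pi$, the symbol $\pi$ denotes the usual constant.

**Example 1.** Let $F_k=N(1-1/k,\,1/k^2)$ and $z=1$. Then $\theta_k=k$ and $I_k(1)=1/2$, so $J^*(1)=1/2$, whereas $J(1)=r-1/2$.

Think of a gambler who makes $n$ bets with $N(1,1)$ returns and stakes chosen from $1,1/2,\dots,1/r$. Then $\{S_n\ge n\}$ is the event that he makes no profit. If the stakes are fixed in advance, the Cauchy–Schwarz inequality shows that constant stakes are best, giving order $n^{-1/2}e^{-n/2}$. For adaptive stakes, Theorem 2.3 gives
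$$\inf_\pi P^\pi[S_n\ge n]\asymp\begin{cases}n^{-3/2}e^{-n/2},&r=2,\\ n^{-7/6}\exp\big(-n/2-(3\pi^2n/32)^{1/3}\big),&r=3.\end{cases}$$

We first define the exponents in the theorem. Let $\lambda(a,b)$ be the lowest Dirichlet eigenvalue of $-\frac12\frac{d^2}{dy^2}+\frac{y^2}8+\frac14$ on $(a,b)$. By Sturm–Liouville theory it is continuous in the endpoints and strictly decreases as the interval grows. It tends to $\infty$ as the interval shrinks to a point or recedes to infinity, and $\lambda(0,\infty)=1$. Hence, for $\rho>0$, there is a unique $y>0$ at which the two eigenvalues in each line below agree, and we define $\alpha(\rho),\gamma(\rho)$ by
$$\begin{aligned}\lambda(y,\infty)&=\lambda(-\rho y,\rho y)=\alpha(\rho)+1,\\ \lambda(y,\infty)&=\lambda(0,\rho y)=\gamma(\rho)+\tfrac12 .\end{aligned}\tag{2.3}$$
Both common values exceed $1$. The eigenfunctions $(y^2-1)e^{-y^2/4}$ and $(y^3-3y)e^{-y^2/4}$ give $\alpha(1)=1/2$ and $\gamma(1)=3/2$.

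**Lemma 2.1** *Let $\sigma_k$ be finitely many positive numbers. Let either $\mathrm{opt}=\min$ and $\rho=\min\sigma_k/\max\sigma_k$, or $\mathrm{opt}=\max$ and $\rho=\max\sigma_k/\min\sigma_k$. Consider*
$$\mathrm{opt}_k\,\mathcal L_k\varphi=0,\qquad \mathcal L_k\varphi=\tfrac12\sigma_k^2\varphi''+\tfrac12y\varphi'+\nu\varphi. \tag{2.4}$$

1. *For $\nu=\alpha(\rho)$ there is an even positive solution on $\mathbb R$.*
2. *For $\nu=\gamma(\rho)-1/2$ there is an odd function, with $\varphi'(0)=1$, that solves (2.4) on $[0,\infty)$ and is positive on $(0,\infty)$.*

*In both cases $\varphi''$ is Lipschitz, $\varphi$ and its first three derivatives decay faster than any power, and $\varphi'/\varphi\to-\infty$ as $y\to\infty$.*

**Proof.** Let $\sigma_o=\mathrm{opt}_k\sigma_k$, $\sigma_i=\sigma_o/\rho$ and $y_0=\sigma_oy$, with $y$ from the relevant line of (2.3). Let $\sigma(\cdot)$ equal $\sigma_i$ on $[0,y_0]$ and $\sigma_o$ beyond. Multiply the two eigenfunctions in (2.3) by $e^{-y^2/4}$ and dilate them by $\sigma_o$ and $\sigma_i$ respectively. Suitable multiples join into a $C^1$ function $G$, negative on $(0,y_0)$ and positive beyond, with
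$$\tfrac12\sigma^2G''+\tfrac12yG'+(\nu+1)G=0\qquad(y\ne y_0).$$

Put $\zeta=2G/\sigma^2$, which is Lipschitz because $G(y_0)=0$, and $\varphi(y)=\int_y^\infty(u-y)\zeta(u)\,du$. The outer eigenfunction is a parabolic cylinder function $D_p$, for which $D_p(y)\sim y^pe^{-y^2/4}$ and $D_p'/D_p\sim-y/2$ (Olver et al. (2010), §§12.8–12.9). This gives the decay and, by l'Hôpital's rule, the limit of $\varphi'/\varphi$.

The $C^1$ function $G+\frac12y\varphi'+\nu\varphi$ has zero second derivative off $y_0$ and vanishes at infinity, so it is zero. Since $G=\mathrm{opt}_k\frac12\sigma_k^2\varphi''$, this is (2.4). In case 1, $G'(0)=0$ forces $\varphi'(0)=0$. In case 2, $G(0)=0$ forces $\varphi(0)=0$. As $\varphi$ is concave on $[0,y_0]$ and positive on $[y_0,\infty)$, the asserted positivity follows, and $\varphi'(0)>0$ in case 2. It remains to reflect and normalize. □

Let $z$ be regular and $K=\{k:I_k(z)=J^*(z)\}$. Let $\tau_1<\dots<\tau_m$ be the distinct values of $\theta_k$, $k\in K$. Define
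$$K_j=\{k\in K:\theta_k=\tau_j\},\qquad \Delta_j=\tau_{j+1}-\tau_j,\qquad \sigma_k^2=c_k''(\theta_k),$$
$$\bar\sigma_j=\max_{k\in K_j}\sigma_k,\qquad \rho_j=\min_{k\in K_j}\sigma_k/\bar\sigma_j .$$
For $m\ge2$, let $(a_1,\dots,a_m)$ minimize
$$\sum_{j=1}^{m-1}\frac{(a_{j+1}-a_j)^2}{\Delta_j}-2\sqrt6\,\pi\sum_{j=2}^{m-1}\bar\sigma_j\sqrt{a_j}\quad\text{subject to } a_j\ge0,\ a_1=a_m=0. \tag{2.5}$$
Let $\gamma_j$ be the affine function of $\tau_j$ with $\gamma_1=\gamma(\rho_1)$ and $\gamma_m=\gamma(\rho_m)$. Set
$$A_j(t)=a_jt^{1/3}+\gamma_j\log t,\qquad b_j(t)=\frac{A_{j+1}(t)-A_j(t)}{\Delta_j}\quad(1\le j<m), \tag{2.6}$$
with $b_0=\infty$ and $b_m=-\infty$.

**Lemma 2.2** *The minimizer in (2.5) exists and is unique. For $1<j<m$ we have $a_j>0$ and $b_{j-1}(t)-b_j(t)=\ell_jt^{1/3}$, where $\ell_j>0$ and*
$$\frac{a_j}3=\frac{\pi^2\bar\sigma_j^2}{2\ell_j^2}. \tag{2.7}$$

**Proof.** The objective is strictly convex and coercive. Its derivative in $a_j$ at $a_j=0$ is $-\infty$, so the free coordinates of the minimizer are positive. Put $\ell_j=(a_j-a_{j-1})/\Delta_{j-1}-(a_{j+1}-a_j)/\Delta_j$. Stationarity reads $2\ell_j=\sqrt6\,\pi\bar\sigma_j/\sqrt{a_j}$, which gives (2.7). The logarithms cancel in $b_{j-1}-b_j$ because $\gamma_j$ is affine in $\tau_j$. □

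In particular, $\min_i(\tau_ix-A_i(t))$ is attained at $i=j$ when $b_j(t)\le x\le b_{j-1}(t)$.

**Theorem 2.3** *For each $z$ there is $L<\infty$, depending only on $z$ and the $F_k$, with the following property. Let $B$ contain an interval of length $L$. Assume that $B$ is bounded, or bounded below with $z>\mu_r$, or bounded above with $z<\mu_1$. Then the following hold uniformly in $|x|\le\sqrt n$.*

1. *Suppose the supremum defining $I(z)$ is attained at a point $\theta$ interior to $\{\bar c<\infty\}$. Let $K^+=\{k:c_k(\theta)=\bar c(\theta)\}$ and $\rho^+=(\max_{K^+}c_k''(\theta)/\min_{K^+}c_k''(\theta))^{1/2}$. Then*
$$U_n(x)\asymp e^{\theta x-nI(z)}\times\begin{cases}n^{-\alpha(\rho^+)}&\text{if }\bar c\text{ is differentiable at }\theta,\\ 1&\text{otherwise.}\end{cases} \tag{2.8}$$

2. *Suppose $z$ is regular. If $m=1$, then*
$$V_n(x)\asymp n^{-\alpha(\rho_1)}e^{\tau_1x-nJ^*(z)}. \tag{2.9}$$
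*If $m\ge2$, then*
$$V_n(x)\asymp\Big(1+\min_{1\le j<m}|x-b_j(n)|\Big)\exp\Big(-nJ^*(z)+\min_{1\le j\le m}\big(\tau_jx-A_j(n)\big)\Big). \tag{2.10}$$

Taking $x=0$ and $B=[0,L]$ gives, for every open $O$,
$$\liminf_n\tfrac1n\log\inf_\pi P^\pi[\overline X_n\in O]\ge-\inf\{J^*(z):z\in O\text{ regular}\}.$$
By Cramér's theorem for rules that use one population, $J^*$ cannot be lowered at any point.

If $z>\mu_r$ and $(z,z')\subset\Gamma\subset[z,\infty)$ for some $z'>z$, then $n(\Gamma-z)$ eventually lies between $(0,L]$ and $[0,\infty)$. For such Borel sets $\Gamma$, the theorem at $x=0$ gives the exact orders of the extremes of $P^\pi[\overline X_n\in\Gamma]$. We do not claim exact orders for arbitrary sets.

Suppose $\rho_1=\rho_m=1$, as happens when the tilts in $K$ are distinct. With $\kappa=\max_ja_j$, part 2 reads
$$e^{nJ^*(z)}V_n(0)\asymp\begin{cases}n^{-1/2},&m=1,\\ n^{-3/2},&m=2,\\ n^{-7/6}e^{-\kappa n^{1/3}},&m\ge3,\ a_j=\kappa\text{ for one }j,\\ n^{-3/2}e^{-\kappa n^{1/3}},&m\ge3,\ a_j=\kappa\text{ for two }j.\end{cases}$$
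For $m=3$, (2.7) gives $\kappa^3=\frac32\pi^2\bar\sigma_2^2\big(\Delta_1\Delta_2/(\Delta_1+\Delta_2)\big)^2$.

**Proof of Theorem 2.3.** We construct subsolutions and supersolutions of (2.1), marked by $s=+1$ and $s=-1$ respectively. Throughout, $t$ is large, and $o(1)$ refers to $t\to\infty$.

For a profile $\varphi$ from Lemma 2.1, take $\delta=1/7$ and $N>2(\nu+\delta)$. Choose a smooth function $\psi$ equal to $|y|^{-N}$ for $|y|\ge1$. In the even case let $\psi$ be even and positive. In the odd case let $\psi>0$ on $(0,\infty)$, $\psi(0)=0$ and $\psi''(0)<0$. Fix $y_1\ge1$ such that $(\log(\varphi/\psi))'\le-1$ on $[y_1,\infty)$ for each profile used. For a large constant $M$, put
$$\Phi(t,y)=\varphi(y)+s\,t^{-\delta}\big(M\varphi(y)-\psi(y)\big). \tag{2.11}$$

In the even case let $f(t,x)=t^{-\nu}\Phi(t,x/\sqrt t)$. Then $f\asymp t^{-\nu}$ for $|x|\le2\sqrt t$. For $s=+1$ the positive part $f^+(t,\cdot)$ has bounded support. For $s=-1$ we have $f\ge c\,t^{-\nu-\delta}(1+|x|/\sqrt t)^{-N}$. Lemma 2.4 shows that, for centered variables $\xi_k$ with variances $\sigma_k^2$ and all moments finite,
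$$s\big[\mathrm{opt}_kEf(t,x+\xi_k)-f(t+1,x)\big]\ge0. \tag{2.12}$$
It also shows that, for $s=-1$ and any $\xi$ with all moments finite,
$$Ef(t,x+\xi)=(1+o(1))f(t+1,x)\quad\text{uniformly in }x. \tag{2.13}$$
Let $x_0$ be the midpoint of an interval of length $L$ in $B$.

We begin with part 1. Note that $\theta>0$ if $z>\mu_r$, and $\theta<0$ if $z<\mu_1$. Let $\tilde\mu_-$ and $\tilde\mu_+$ be the smallest and largest of the means $E\xi_{k,\theta}=c_k'(\theta)-z$ over $k\in K^+$, attained at $k_-$ and $k_+$. Optimality of $\theta$ gives $\tilde\mu_-\le0\le\tilde\mu_+$, and $\bar c$ is differentiable at $\theta$ exactly when both vanish.

<u>Case 1.</u> $\tilde\mu_-=\tilde\mu_+=0$. Use $f$ with $\mathrm{opt}=\max$ and the variables $\xi_{k,\theta}$, $k\in K^+$, and put $w=e^{\theta x}f^+$. By (2.2) and (2.12), there is an integer $t_0$ such that
$$s\big[e^{I(z)}\max_kT_kw(t,\cdot)-w(t+1,\cdot)\big]\ge0\qquad(t\ge t_0).$$
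When $s=-1$, the indices $k\notin K^+$ are covered by (2.13) and $c_k(\theta)<\bar c(\theta)$. For $s=-1$, a multiple of $w(t_0,\cdot)$ dominates $\mathbf 1_B$. For $s=+1$ and $L$ large, $\mathbf 1_B$ dominates a positive multiple of $w(t_0,\cdot-x_0)$. Induction in (2.1) gives (2.8).

<u>Case 2.</u> $\tilde\mu_-<\tilde\mu_+$. The upper bound follows from $\mathbf 1_B(x)\le Ce^{\theta x}$ and (2.2). For the lower bound put $\bar\mu=(\tilde\mu_++\tilde\mu_-)/2$, $h=(\tilde\mu_+-\tilde\mu_-)/2\ge|\bar\mu|$ and
$$W_i=x-x_0+S_i-iz+\bar\mu(n-i).$$
Sample from $k_+$ when $W_i<0$, and from $k_-$ when $W_i\ge0$. Under the law $\tilde P$ with both populations tilted by $\theta$, the increments of $W$ have mean $h$ on the first side and $-h$ on the second.

Let $i^*$ be the first time $W$ changes side. Until then it is a random walk, and $|W_0|\le hn+2\sqrt n$ for large $n$. The central limit theorem gives $\tilde P[i^*\le n]\ge p$ for large $n$, with $p>0$ independent of $B$.

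Put $Q_i=\tilde E[e^{\varepsilon|W_i|};\,i^*\le i]$. At a change of side, $|W_{i+1}|$ is at most the size of the increment. Otherwise $|W_{i+1}|-|W_i|$ coincides with a variable of conditional mean $-h$. For small $\varepsilon>0$, therefore, $Q_{i+1}\le qQ_i+C$ with $q<1$. Hence $Q_n\le C/(1-q)$, and $\tilde P[|W_n|<L/2]\ge p/2$ for $L$ large. On this event
$$dP^\pi/d\tilde P=e^{-nI(z)-\theta(S_n-nz)}\asymp e^{\theta x-nI(z)},$$
which proves (2.8).

We turn to part 2, and write $J^*=J^*(z)$ and $\xi_k=\xi_{k,\theta_k}$. The lower bound must now hold against every population. For small $\beta>0$ and $\eta=\pm\beta$, let $\omega_k(\eta)=\exp(J^*-I_k(z+\eta)-\beta^2)$, so that
$$\log\omega_k(\eta)=J^*-I_k(z)-\theta_k\eta+O(\beta^2). \tag{2.14}$$
Let $w\ge0$, with $w(t_0,\cdot)$ bounded and of bounded support. Lemma 2.6 shows that, for $L$ large, $V_n(x)$ is at least a positive multiple of $e^{-nJ^*}w(t_0+n,x-x_0)$, provided that for every $t\ge t_0$, $x$ and $k$ one of the following holds:
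$$w(t+1,x)\le e^{J^*}T_kw(t,\cdot)(x), \tag{2.15}$$
$$w(t+1,x)\le\omega_k(\eta)\,w(t,x+\eta)\quad\text{for }\eta=\beta\text{ or }\eta=-\beta. \tag{2.16}$$

<u>Case 3.</u> $m=1$. Use $f$ with $\mathrm{opt}=\min$ and the variables $\xi_k$, $k\in K$, and put $w=e^{\tau_1x}f^+$. For $s=-1$, (2.12) gives the upper bound by induction, as in Case 1. For $s=+1$ it gives (2.15) for $k\in K$. For $k\notin K$ and small $\beta$ we have $\omega_k(\eta)e^{\tau_1\eta}>1$ for both signs of $\eta$, so Lemma 2.5 gives (2.16). This proves (2.9).

<u>Case 4.</u> $m\ge2$. We assign the populations $K_j$ to the region between $b_j(t)$ and $b_{j-1}(t)$, build a profile on each region, and join the profiles.

*Construction.* Let $\Delta=\min_j\Delta_j$, and fix $\varepsilon>0$ with $Ee^{9\varepsilon|\xi_k|}<\infty$ for all $k$. We shall choose a large $R$, then a small $\beta$, then a large $t_0$. The positive constants $c,C$ below do not depend on these three choices.

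Add constants to the $A_j$ so that each $b_j$ increases by $2Rj$. This alters the right side of (2.10) by bounded factors only. Put
$$d_j^-=x-b_j(t)+R,\qquad d_j^+=b_{j-1}(t)+R-x,\qquad d_j=d_j(t,x)=\min(d_j^-,d_j^+).$$
For $1<j<m$ we now have $d_j^-+d_j^+=\ell_jt^{1/3}$. For all real $x$, define
$$g_j(t,x)=\begin{cases}\sqrt t\,\Phi(t,d_j/\sqrt t)+se^{-\varepsilon d_j},&j=1,m,\\[1ex] \dfrac{\ell_jt^{1/3}}\pi\sin\dfrac{\pi d_j^-}{\ell_jt^{1/3}}+s\big(M+e^{-\varepsilon d_j^-}+e^{-\varepsilon d_j^+}\big),&1<j<m.\end{cases}$$
In the first line, $\Phi$ is built from the odd profile for $\mathrm{opt}=\min$ and $\sigma_k$, $k\in K_j$. Lemma 2.4 shows that, wherever $d_j\ge0$,
$$s\Big[\min_{k\in K_j}Eg_j(t,x+\xi_k)-e^{A_j(t)-A_j(t+1)}g_j(t+1,x)\Big]\ge ce^{-\varepsilon d_j}. \tag{2.17}$$

For the odd profiles, $|\varphi(y)|+|\psi(y)|\le C|y|$ everywhere and $\varphi(y)\ge cy$ on $[0,3y_1]$. The sine term lies between $2d_j/\pi$ and $d_j$ when $d_j\ge0$. Hence, for large $R$ and $t$,
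$$|g_j(t,x+u)|\le C(d_j+|u|)+2e^{\varepsilon|u|}\qquad(d_j=d_j(t,x)\ge1,\ u\in\mathbb R), \tag{2.18}$$
$$cd_j\le g_j\le Cd_j,\quad|\partial_xg_j|\le C,\quad\partial_tg_j=o(1)\qquad(R/2\le d_j\le3y_1\sqrt t). \tag{2.19}$$
For $s=-1$ and $d_j\ge\sqrt t$ we also have $g_j\ge\frac12t^{1/2-\delta}(d_j/\sqrt t)^{-N}>0$. Set
$$w_j=e^{\tau_jx-A_j(t)}g_j,\qquad w(t,x)=\big[\min\{w_j(t,x):d_j(t,x)\ge R/2\}\big]^+. \tag{2.20}$$
The indices $j$ and $j+1$ compete in (2.20) when $|x-b_j(t)|\le R/2$. Away from these zones only one index is present.

*The junctions.* Uniformly for bounded $d_j\ge0$, we have $g_j-h_j(d_j)\to0$, where $h_j(d)=d+s(M_j+e^{-\varepsilon d})$. Here $M_1=M_m=0$, and $M_j=M$ otherwise. Let $Z_j(t)=e^{\tau_jb_j-A_j}=e^{\tau_{j+1}b_j-A_{j+1}}$. At $x=b_j(t)+u$,
$$w_j/Z_j\to e^{\tau_ju}h_j(R+u),\qquad w_{j+1}/Z_j\to e^{\tau_{j+1}u}h_{j+1}(R-u). \tag{2.21}$$
Take $R$ so large that $h_j(R+u)/h_{j+1}(R-u)\in[1/4,4]$ for $|u|\le R/2$, and $e^{\Delta R/4}>8$. Then $w_j<w_{j+1}$ for $R/4\le u\le R/2$, and the reverse holds for $-R/2\le u\le-R/4$. This has two consequences.

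(a) The minimum in (2.20) is always attained at an index with $d_j\ge3R/4$.

(b) Uniformly on $|u|\le3R$, the ratio $w(t,b_j(t)+u)/Z_j(t)$ converges to a positive continuous function $H_j(u)$. So does $w(t+1,b_j(t)+u)/Z_j(t)$, because the increments of $A_j$ and $b_j$ tend to zero.

The function $H_j$ equals the first limit in (2.21) for $u\ge R/4$, the second for $u\le-R/4$, and their minimum in between. For $s=+1$ and large $R$, we have $0<h_i'/h_i\le2/R<\Delta/2$ on $[R/2,4R]$ for every $i$. So for some $c_R>0$, all difference quotients of $\log H_j$ lie in
$$[\tau_j+c_R,\ \tau_{j+1}-c_R]. \tag{2.22}$$

*The populations $K_j$ in their own region.* Let $d=d_j(t,x)$. Assume $d\ge2R/3$ if $s=-1$, and $d\ge3R$ if $s=+1$. We claim that
$$s\Big[\min_{k\in K_j}e^{J^*}T_kw(t,\cdot)(x)-w_j(t+1,x)\Big]\ge0. \tag{2.23}$$
Put $\hat g(x')=e^{A_j(t)-\tau_jx'}w(t,x')$. If $|u|\le d/4$, then $s[\hat g(x+u)-g_j(t,x+u)]\ge0$. Indeed, for $s=-1$ the index $j$ is present in (2.20) at $x+u$ and $g_j>0$ there. For $s=+1$ it is the only index present.

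For general $u$, choose $i$ with $b_i\le x+u\le b_{i-1}$. Then
$$\tau_i(x+u)-A_i\le\tau_j(x+u)-A_j,\qquad R\le d_i(t,x+u)\le4d+|u|.$$
By (2.18), $0\le\hat g(x+u)\le C(d+|u|)$. Thus $|\hat g(x+u)-g_j(t,x+u)|\le Ce^{\varepsilon|u|}$ for $|u|>d/4$, and
$$sE\big[\hat g(x+\xi_k)-g_j(t,x+\xi_k)\big]\ge-CE\big[e^{\varepsilon|\xi_k|};|\xi_k|>d/4\big]\ge-Ce^{-2\varepsilon d}.$$
For large $R$, the margin in (2.17) absorbs this error. Now (2.2) gives (2.23).

*Upper bound.* Let $s=-1$. Given $x$, (a) provides $j$ with $w(t+1,x)=w_j(t+1,x)$ and $d_j(t+1,x)\ge3R/4$. Then $d_j(t,x)\ge2R/3$, so (2.23) gives
$$e^{J^*}\min_kT_kw(t,\cdot)\le w(t+1,\cdot)\qquad(t\ge t_0).$$
The function $w(t_0,\cdot)$ is locally bounded away from zero. Up to polynomial factors, it is at least $e^{\tau_1x}$ near $+\infty$ and at least $e^{\tau_mx}$ near $-\infty$. Since $\tau_1>0$ when $z>\mu_r$, and $\tau_m<0$ when $z<\mu_1$, a multiple of it dominates $\mathbf 1_B$. By induction, $V_n$ is at most a constant times $e^{-nJ^*}w(t_0+n,\cdot)$.

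*Lower bound.* Let $s=+1$. The term $-\psi$ makes $g_1$ and $g_m$ negative far out, so $w(t_0,\cdot)$ has bounded support, and it is bounded. We verify (2.15) or (2.16), and may assume $w(t+1,x)>0$.

Suppose first that $|x-b_j(t)|\le2R$ for some $j$. For $k\in K$, take $\eta=\beta$ if $\theta_k\le\tau_j$, and $\eta=-\beta$ if $\theta_k\ge\tau_{j+1}$. By (b), (2.22) and (2.14),
$$\log\frac{\omega_k(\eta)w(t,x+\eta)}{w(t+1,x)}\ge c_R\beta-C\beta^2-o(1).$$
For $k\notin K$ and either sign of $\eta$, this logarithm is at least $J^*-I_k(z)-C\beta-o(1)$. Both bounds are positive for small $\beta$ and large $t$, so (2.16) holds.

Otherwise $d_j(t,x)\ge3R$ for some $j$. For $k\in K_j$, (2.23) gives (2.15). For the other populations choose $\eta$ as follows:

- If $k\in K$ and $\theta_k<\tau_j$, take $\eta=\beta$.
- If $k\in K$ and $\theta_k>\tau_j$, take $\eta=-\beta$.
- If $k\notin K$, take $\eta=-\beta$ when $j=1$, and $\eta=\beta$ otherwise.

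By (2.14), $\omega_k(\eta)e^{\tau_j\eta}\ge e^{\Delta\beta/2}$ for small $\beta$. Since $A_j(t+1)-A_j(t)\to0$, it suffices for (2.16) that
$$g_j(t,x+\eta)\ge(1-\Delta\beta/4-o(1))\,g_j(t+1,x).$$
If $d_j\le2y_1\sqrt t$, then (2.19) bounds the relative change by $C\beta/R+o(1)$, which suffices for large $R$. If $d_j>2y_1\sqrt t$, then either $j=1$ and $\eta=-\beta$, or $j=m$ and $\eta=\beta$, and Lemma 2.5 applies. Hence $V_n(x)$ is at least a positive multiple of $e^{-nJ^*}w(t_0+n,x-x_0)$.

Finally, for either sign $s$ and $|x|\le2\sqrt t$, (2.19) and (2.20) give
$$w(t,x)\asymp\Big(1+\min_{1\le j<m}|x-b_j(t)|\Big)\exp\min_j\big(\tau_jx-A_j(t)\big).$$
Bounded shifts of $t$ and $x$ change the right side by bounded factors. This proves (2.10). □

**Lemma 2.4** *For large $M$, relations (2.12), (2.13) and (2.17) hold for all large $t$. Neither $M$ nor the constant $c$ in (2.17) depends on $R$.*

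**Proof.** We first claim that, for large $M$ and all $k$,
$$\delta M\varphi-(\mathcal L_k+\delta)\psi\ge c(1+|y|)^{-N}, \tag{2.24}$$
on $\mathbb R$ in the even case and on $[0,\infty)$ in the odd case. For large $|y|$ this follows from
$$(\mathcal L_k+\delta)\psi=\big(\nu+\delta-N/2+O(y^{-2})\big)|y|^{-N}.$$
Near $0$ in the odd case it follows from $\psi(0)=0$ and $\psi''(0)<0$. On the remaining compact set $\varphi$ is bounded away from zero, and we take $M$ large.

For either parity let $f(t,x)=t^{-\nu}\Phi(t,y)$, where $y=x/\sqrt t$. The derivatives $f_x$, $f_t$, $f_{xxx}$ and $f_{tt}$ are bounded by $Ct^{-\nu}(1+|y|)^{-N}$ times $t^{-1/2}$, $t^{-1}$, $t^{-3/2}$ and $t^{-2}$ respectively. Also $(1+|y+u|)^{-N}\le(1+|u|)^N(1+|y|)^{-N}$. A first order expansion gives
$$|Ef(t,x+\xi)-f(t+1,x)|\le Ct^{-\nu-1/2}(1+|y|)^{-N},$$
which proves (2.13) because $\delta<1/2$.

For centered $\xi_k$ and any shift $v=O(t^{-2/3})$, Taylor's formula gives
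$$\begin{aligned}t^{\nu+1}\big[Ef(t,x+\xi_k)-f(t+1,x+v)\big]={}&(1+sMt^{-\delta})\mathcal L_k\varphi+st^{-\delta}\big[\delta M\varphi-(\mathcal L_k+\delta)\psi\big]\\&+O\big(t^{-1/6}(1+|y|)^{-N}\big).\end{aligned}$$
By (2.24) and $\delta<1/6$, the last two terms together have sign $s$ for every $k$. With (2.4) and $v=0$, this proves (2.12).

For $j=1,m$, the factor $e^{-A_j(t)}\sqrt t$ is a constant multiple of $t^{-\nu}$. Apply the same expansion in the variable $d_j$, with $v=d_j(t+1,x)-d_j(t,x)$, replacing $\xi_k$ by $-\xi_k$ if $j=m$. It gives (2.17), with right side $0$, for $g_j$ without its exponential term.

For $1<j<m$, let $\Sigma(t,x)$ be the sine term of $g_j$. Its third derivative in $x$ is $O(t^{-2/3})$ everywhere. Where $d_j\ge0$, we have $0\le\Sigma\le Ct^{1/3}$ and $\Sigma(t+1,x)-\Sigma(t,x)=O(t^{-2/3})$. Moreover,
$$e^{A_j(t)-A_j(t+1)}=1-\tfrac13a_jt^{-2/3}+O(1/t).$$
By (2.7), the contribution of $\Sigma+sM$ to the bracket in (2.17), for a given $k$, is therefore
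$$\frac{\pi^2(\bar\sigma_j^2-\sigma_k^2)}{2\ell_j^2t^{2/3}}\,\Sigma+sM\Big(\frac{a_j}3+o(1)\Big)t^{-2/3}+O(t^{-2/3}).$$
The last error is independent of $M$ and $R$, and the first term has minimum $0$ over $K_j$. For large $M$ we again obtain (2.17) with right side $0$.

It remains to add the exponential terms. Each term $se^{-\varepsilon d_j^\pm}$ contributes
$$se^{-\varepsilon d_j^\pm}\big(Ee^{\pm\varepsilon\xi_k}-1+o(1)\big)$$
to the bracket. Since $\xi_k$ is centered and nondegenerate, $Ee^{\pm\varepsilon\xi_k}>1$. This supplies the margin $ce^{-\varepsilon d_j}$. □

**Lemma 2.5** *Let $s=+1$ and fix $\beta>0$. The following hold uniformly in $x$.*

1. *For the even profile, let $\eta=-\beta$ if $x\ge0$ and $\eta=\beta$ otherwise. If $f(t+1,x)>0$, then $f(t,x+\eta)\ge(1-o(1))f(t+1,x)$.*
2. *Let $(j,\eta)$ be $(1,-\beta)$ or $(m,\beta)$. If $d_j(t,x)\ge2y_1\sqrt t$ and $g_j(t+1,x)>0$, then $g_j(t,x+\eta)\ge(1-o(1))g_j(t+1,x)$.*

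**Proof.** Part 1 is immediate for $|x|\le2y_1\sqrt t$, where $\varphi$ is bounded away from zero. In the remaining cases let $y=|x|/\sqrt t$ or $y=d_j/\sqrt t$ respectively. The function in question has the form $p(q-1)+v$, where
$$q=(t^\delta+M)\varphi(y)/\psi(y),$$
$p$ is a power of $t$ times $y^{-N}$, and $v$ is $0$ or $e^{-\varepsilon d_j}$. Let plain letters denote values at $(t+1,x)$ and primed letters values at $(t,x+\eta)$. For large $t$ we have $y,y'\ge y_1$ and $v\le p/2$.

Positivity then forces $q>1/2$, so $y=O(\log t)$ by the choice of $y_1$. It follows that $y-y'=(\beta+o(1))/\sqrt t$. Consequently
$$p'/p=1+o(1),\qquad q'\ge(1-O(1/t))e^{y-y'}q\ge q,\qquad v'=e^{\varepsilon\beta+o(1)}v\ge(p'/p)v.$$
Therefore $p'(q'-1)+v'\ge(p'/p)\,[p(q-1)+v]$. □

The last lemma makes precise the following idea. At an exponential cost only slightly above $I_k(z+\eta)$ per sample, the partial sums from population $k$ can be held within a bounded distance of a line of slope $z+\eta$. Those samples then act as deterministic steps.

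**Lemma 2.6** *Let $z$ and $z\pm\beta$ be regular. Let $w(t,\cdot)\ge0$ be Borel functions, with $w(t_0,\cdot)$ bounded and of bounded support. Suppose that (2.15) or (2.16) holds for every integer $t\ge t_0$ and all $x,k$. Then there are $L,c>0$ such that, if $B\supset(x_0-L/2,x_0+L/2)$,*
$$V_n(x)\ge c\,e^{-nJ^*}w(t_0+n,x-x_0)\qquad\text{for all }n,x.$$

**Proof.** For each of the $2r$ pairs $i=(k,\eta)$, we construct a continuous, compactly supported $\chi_i\ge0$ with $\chi_i(0)=1$ and
$$e^{J^*}\int\chi_i(u+y-z-\eta)\,dF_k(y)\ge\omega_k(\eta)\chi_i(u)\qquad(u\in\mathbb R). \tag{2.25}$$
Let $\theta'$ tilt $F_k$ to mean $z+\eta$, and let $\xi$ be the centered tilted variable, with variance $\sigma^2$. Take $\chi_i(u)=e^{\theta'u}p(u)$, where $p(u)=(1-u^2/\Lambda^2)^+$. Then (2.25) says that
$$Ep(u+\xi)\ge(1-\vartheta)p(u),\qquad\vartheta=1-e^{-\beta^2}.$$

We may assume $|u|<\Lambda$. Since $Ep(u+\xi)\ge p(u)-\sigma^2/\Lambda^2$, the inequality holds when $p(u)\ge\sigma^2/(\vartheta\Lambda^2)$. Otherwise $|u|>\Lambda/2$ for large $\Lambda$. Choose $0<a<a'$ such that $\xi$ falls in each of $[a,a']$ and $[-a',-a]$ with probability at least some $p_0>0$. Steps towards the origin then give, for large $\Lambda$,
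$$Ep(u+\xi)\ge p_0a/\Lambda\ge\sigma^2/(\vartheta\Lambda^2)>p(u).$$
This proves (2.25).

By translation assume $x_0=0$. We show by induction that, for all $x$ and all real $u_i$,
$$e^{nJ^*}V_n\Big(x+\sum_iu_i\Big)\ge c\,w(t_0+n,x)\prod_i\chi_i(u_i). \tag{2.26}$$
For $n=0$ this holds with $L$ large and $c$ small, since all factors on the right are bounded and have bounded support.

Assume (2.26) for $n$ and fix $k$. If (2.15) holds at $(t_0+n,x)$, apply (2.26) with $x$ replaced by $x+y-z$, and integrate against $F_k$. If (2.16) holds with step $\eta$, apply (2.26) with $x$ replaced by $x+\eta$ and $u_{(k,\eta)}$ replaced by $u_{(k,\eta)}+y-z-\eta$. Then integrate and use (2.25). In both cases
$$e^{(n+1)J^*}T_kV_n\Big(x+\sum_iu_i\Big)\ge c\,w(t_0+n+1,x)\prod_i\chi_i(u_i).$$
Taking the minimum over $k$ completes the induction. Setting every $u_i=0$ proves the lemma. □
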